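# THE OPTIMAL TRADE-OFF BETWEEN PARALLEL AND SEQUENTIAL STEPS FOR MULTIPLE-SET SPLIT EQUALITY COMMON FIXED-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately a randomized algorithm can solve the multiple-set split equality common fixed-point problem with $n$ operators, using $N\ge n$ operator evaluations arranged in $P\le N$ rounds. Accuracy means the largest residual, in the worst case over Hilbert spaces of all dimensions, when a solution lies within distance $D$ of the starting point. Only evaluations of the nonlinear operators are charged. Put $S=\min\{N/n,P\}$. For strictly pseudocontractive operators with a fixed constant, and in particular for nonexpansive operators, the optimal residual is $D(S^{-3/2}+(SP)^{-1/4})$. It is attained by an algorithm with self-adaptive weights that alternates parallel sweeps with sequential steps. For demicontractive operators with a fixed constant, the optimal residual is $DS^{-1/2}$, and parallel sweeps alone attain it.

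**Keywords.** Split equality problem; Strictly pseudocontractive operator; Mixed iterative algorithm; Parallel complexity; Lower bound.

**2020 Mathematics Subject Classification.** 47H09, 47J26, 68Q17, 90C60.

## 1. INTRODUCTION

All spaces below are real Hilbert spaces. We write $I$ for the identity, $\operatorname{Fix}T$ for the fixed-point set of an operator $T$, and $\Pi_C$ for the projection onto a closed convex set $C$.

Censor and Elfving [1] introduced the split feasibility problem, which was later extended to several sets [2] and to fixed-point sets [3]. Moudafi [4] proposed a symmetric version. Its multiple-set form, the multiple-set split equality common fixed-point problem (MSECFP), asks for

$$x\in\bigcap_{i=1}^p\operatorname{Fix}U_i,\qquad y\in\bigcap_{j=1}^r\operatorname{Fix}T_j\qquad\text{with}\qquad Ax=By. \tag{1.1}$$

Here $U_i:H_1\to H_1$ and $T_j:H_2\to H_2$ are nonlinear, and $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded and linear. We put $n=p+r$.

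Algorithms for such problems differ in how they visit the operators. Censor and Segal [3] used all of them at each step, Wang and Xu [5] used them in turn, and Tang and Liu [6] combined the two patterns. For (1.1) with demicontractive operators, Su and Zhao [7] compute $s_k=x_k-\gamma_kA^*(Ax_k-By_k)$ with a self-adaptive stepsize $\gamma_k$, followed by

$$x_{k+1}=\alpha_k^0s_k+\sum_{i=1}^p\alpha_k^iU_is_k\qquad\text{or}\qquad x_{k+1}=(1-\alpha_k)s_k+\alpha_kU_{i(k)}s_k .$$

The same choice for $y$ gives four algorithms: one parallel, one cyclic and two mixed. They prove weak convergence of all four, and none wins all of their experiments. This raises the question of what mixing parallel and sequential steps can gain, and what the best mixture is.

We answer it by counting two resources: the number $N$ of evaluations, and the number $P$ of rounds of simultaneous evaluations. Suppose that a solution lies within distance $D$, and that every residual must be at most $\varepsilon$, where $\varepsilon/D$ is small. Consider randomized algorithms in spaces of unrestricted dimension, and strictly pseudocontractive operators with a fixed constant, the class in [7, Corollaries 4.6 and 4.7]. We prove that, up to logarithmic factors, a budget with $P\le N$ suffices if and only if

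$$N\gtrsim n(D/\varepsilon)^{2/3},\qquad P\gtrsim (D/\varepsilon)^2,\qquad NP\gtrsim n(D/\varepsilon)^4. \tag{1.2}$$

The last condition is the rate of exchange between evaluations and rounds. At high accuracy it implies that $b\le n$ processors give a speed-up of only about $\sqrt b$. For general demicontractive operators no exchange is possible: the conditions become $N\gtrsim n(D/\varepsilon)^2$ and $P\gtrsim(D/\varepsilon)^2$.

The closest earlier results are as follows. For one nonexpansive operator, the optimal number of evaluations has order $D/\varepsilon$ [8, 9]. For the residual of the *average* of $n$ operators, variance reduction gives $O(n+\sqrt nD/\varepsilon)$ evaluations, with logarithmic factors in [10] and without them in [11]. That residual can be far smaller than the individual ones. For the largest residual of general nonexpansive operators, we know of no published bound below the elementary $O(nD^2/\varepsilon^2)$.

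Carmon, Jambulapati, Jin and Sidford [12] minimize the maximum of $n$ convex Lipschitz functions with $\widetilde O(n\varepsilon^{-2/3}+\varepsilon^{-8/3})$ queries, and show that the first term is necessary. Their method covers projections, but it needs convex objective functions, which general operators do not supply. Lower bounds on rounds in convex minimization appear in [13, 14].

Our algorithm borrows the recursive estimator of [15], used for cocoercive operators in [16], the relative error test of Solodov and Svaiter [17], and Clarkson's doubling of weights [18]. Our lower bounds hide directions at random, as in [12, 19]. The main further ingredients are the averaging scheme of Algorithm 3.5 and the construction with two kinds of chains in Section 4.

Section 2 fixes the model. Section 3 presents the mixed algorithm and the upper bounds, and Section 4 proves the lower bounds. Section 5 compares the resulting costs.

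## 2. PRELIMINARIES

Let $H=H_1\times H_2$ and $G(x,y)=Ax-By$, with $G\ne0$. Let $\Gamma\ne\emptyset$ be the solution set of (1.1). The letters $c,C$ denote positive absolute constants. The residual is

$$\mathcal R(x,y)=\max\Big\{\max_i\|x-U_ix\|,\ \max_j\|y-T_jy\|,\ \frac{\|Ax-By\|}{\|G\|}\Big\}.$$

**Definition 2.1.** Let $0\le\beta<1$. An operator $T$ is *$\beta$-strictly pseudocontractive* if, for all $x,x'$,

$$\|Tx-Tx'\|^2\le\|x-x'\|^2+\beta\|(I-T)x-(I-T)x'\|^2.$$

It is *$\beta$-demicontractive* if $\operatorname{Fix}T\neq\emptyset$ and this holds whenever $x'\in\operatorname{Fix}T$. For $\beta=0$ these are the *nonexpansive* and *quasi-nonexpansive* operators. We call $I-T$ *demiclosed at $0$* if $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $Tx=x$.

**Definition 2.2.** An *$(N,P)$-algorithm* knows $A,B,\beta,p,r,D$ and a starting point $w_0$. In each of at most $P$ rounds it requests a list of values $U_ix$ or $T_jy$. The list depends measurably on earlier answers and on a random seed. The algorithm makes at most $N$ requests in total and then outputs a point. All other computation is free.

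Let $\mathcal E_{\rm spc}(N,P)$ be the infimum of the $\varepsilon$ for which such an algorithm achieves $\mathcal R\le\varepsilon$ with probability at least $2/3$ on every problem with $\beta$-strictly pseudocontractive operators and $\operatorname{dist}(w_0,\Gamma)\le D$. Define $\mathcal E_{\rm dc}(N,P)$ likewise for $\beta$-demicontractive operators with all $I-U_i$ and $I-T_j$ demiclosed at $0$.

We always assume $N\ge n$ and $1\le P\le N$, and put $S=\min\{N/n,P\}$.

Define operators on $H$ by

$$F_i(x,y)=\tfrac{1-\beta}2(x-U_ix,\,0),\qquad F_{p+j}(x,y)=\tfrac{1-\beta}2(0,\,y-T_jy).$$

Let $F_0$ be either $G^*G/\|G\|^2$ or $I-\Pi_{\ker G}$. Put $\varrho_0(v)=\langle F_0v,v\rangle^{1/2}$ and $\varrho_i(v)=\|F_iv\|$ for $1\le i\le n$. Then

$$\mathcal R(v)\le\tfrac2{1-\beta}\max_{0\le i\le n}\varrho_i(v). \tag{2.1}$$

For demicontractive operators, expanding Definition 2.1 and using $F_0^2\le F_0$ gives

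$$\|F_iv\|^2\le\varrho_i(v)^2\le\langle F_iv,v-u\rangle\qquad(u\in\Gamma,\ 0\le i\le n). \tag{2.2}$$

For strictly pseudocontractive operators we also have

$$\|F_iv-F_iv'\|^2\le\langle F_iv-F_iv',v-v'\rangle, \tag{2.3}$$

and every $\varrho_i$ is $1$-Lipschitz. The next estimate is of a kind familiar from nonlinear ergodic theory [20].

**Lemma 2.3.** *Assume (2.3). For every convex combination $\tilde v=\sum_t\lambda_tv_t$,*

$$\varrho_i(\tilde v)\le\Big(\sum_t\lambda_t\varrho_i(v_t)^2\Big)^{1/2}+\Big(\sum_t\lambda_t\langle F_iv_t,v_t-\tilde v\rangle\Big)^{1/2}.$$

*Proof.* By (2.3) and $\sum_t\lambda_t(v_t-\tilde v)=0$, the last sum is at least $\sum_t\lambda_t\|F_iv_t-F_i\tilde v\|^2$. For $i\ge1$, apply the triangle inequality. For $i=0$, use the convexity of $\varrho_0^2$. □

## 3. A SELF-ADAPTIVE MIXED ALGORITHM FOR THE MSECFP

Until Corollary 3.8, the operators are $\beta$-strictly pseudocontractive. Fix an integer $K\ge1$, which sets the proportion of sequential steps to parallel sweeps. Put $L=\log_2(4n+4)\ge3$.

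The method has three layers. The first approximates a resolvent.

**Algorithm 3.1.** The input consists of $z\in H$, shifts $\xi_0,\dots,\xi_n\in H$, and weights $\omega_i\ge0$ with sum $\Omega\in(0,2]$. Define

$$M_i(v)=K\Omega F_i(v+\xi_i)+v-z,\qquad M=\sum_i\frac{\omega_i}\Omega M_i.$$

Start from $v=z$ and repeat the following *cycle*.

1. *Parallel sweep.* Compute all $f_i=F_i(v+\xi_i)$ and $\bar f=\sum_i\omega_if_i$. If $\|M(v)\|\le\frac12\|v-z\|$, stop and return $v$, $(f_i)$ and $\bar f$.
2. *Sequential steps.* Put $s_0=v$ and $g_0=M(v)$. For $0\le k<60K$, draw $i_k$ independently with probabilities $\omega_i/\Omega$ and compute
$$s_{k+1}=s_k-\frac{g_k}{30K},\qquad g_{k+1}=g_k+M_{i_k}(s_{k+1})-M_{i_k}(s_k).$$
Then replace $v$ by $s_{60K}$.

A cycle uses at most $n+120K$ evaluations and $1+60K$ rounds.

**Lemma 3.2.** *The expected number of cycles is at most $C\log(2K)$. The output satisfies, for all $u\in H$ and $\tau\in[0,1]$,*

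$$\|z-\tau K\bar f-u\|^2\le\|z-u\|^2-2\tau K\langle\bar f,v-u\rangle-\tfrac34\tau\|v-z\|^2, \tag{3.1}$$

$$K\|\bar f\|\le\tfrac32\|v-z\|,\qquad\langle\bar f,v-z\rangle\le0. \tag{3.2}$$

*Proof.* Let $h=s'-s$ and $\Delta=M_i(s')-M_i(s)$. By (2.3), the Cauchy–Schwarz inequality and $K\Omega+1\le3K$,

$$\langle\Delta,h\rangle\ge\|h\|^2,\qquad 3K\langle\Delta,h\rangle\ge\|\Delta\|^2.$$

With $\Delta_k=g_{k+1}-g_k$, these give

$$\|g_{k+1}\|^2\le\Big(1-\frac1{30K}\Big)\|g_k\|^2-9\|\Delta_k\|^2 .$$

Hence $\|g_{60K}\|^2\le e^{-2}\|g_0\|^2$ and $\sum_k\|\Delta_k\|^2\le\|g_0\|^2/9$. The sequence $g_k-M(s_k)$ is a martingale starting at $0$, whose increments are the conditionally centered $\Delta_k$. Thus, conditionally on the start of the cycle,

$$\mathbb E\|M(s_{60K})\|^2\le2\big(e^{-2}+\tfrac19\big)\|g_0\|^2\le\tfrac12\|g_0\|^2.$$

Since $\|M(z)\|\le\|M(v)\|+3K\|v-z\|$, the stopping test holds once $\|M(v)\|\le\|M(z)\|/(7K)$. By Markov's inequality, more than $j+1$ cycles occur with probability at most $49K^22^{-j}$. This proves the first claim.

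For $z'=z-K\bar f$ we have $z'-v=-M(v)$ and

$$\|z'-u\|^2-\|z-u\|^2=\|z'-v\|^2-\|z-v\|^2-2K\langle\bar f,v-u\rangle.$$

This gives (3.1) for $\tau=1$, and convexity gives it for all $\tau$. Finally, (3.2) follows from $K\bar f=M(v)-(v-z)$. □

The second layer either moves $z$ closer to $\Gamma$ or finds, for each operator separately, a nearby point of small residual.

**Algorithm 3.3.** The input is $z\in H$ and $\delta>0$. Start with $\mathcal A=\{0,\dots,n\}$ and repeat the following while $\mathcal A\ne\emptyset$.

1. Run Algorithm 3.1 at $z$ with zero shifts, weight $1/|\mathcal A|$ on each index in $\mathcal A$, and weight $0$ elsewhere.
2. If $\|v-z\|\ge\delta$ or $K\sum_i\omega_i\varrho_i(v)^2\ge\delta^2/2$, stop and return the *move* $z'=z-K\bar f$.
3. Otherwise delete from $\mathcal A$ every $i$ with $\varrho_i(v)\le\delta/\sqrt K$, and call $v$ its *witness*.

**Lemma 3.4.** *Algorithm 3.3 calls Algorithm 3.1 at most $L-1$ times. A move satisfies $\|z'-u\|^2\le\|z-u\|^2-\delta^2/2$ for all $u\in\Gamma$. If there is no move, every $i$ has a witness $v$ with $\|v-z\|\le\delta$ and $\varrho_i(v)\le\delta/\sqrt K$.*

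*Proof.* By Markov's inequality, Step 3 deletes more than half of $\mathcal A$. The estimate for a move follows from (3.1) and (2.2). The properties of witnesses hold by construction. □

The third layer produces an average to which Lemma 2.3 applies for every $i$ at once. The shifts make the sums of the vectors $f_i$ telescope. Doubling the weights leaves each operator with few bad steps, and witnesses replace those steps in the analysis.

**Algorithm 3.5.** The input is a center $w$, a number $\delta>0$, and a positive integer $m\le K^{1/4}$. Put $R=\delta\sqrt m$, $z=w$ and $\kappa=0$. Each index $i$ has one open *record* $(\omega_i,\xi_i,d_i,q_i)$, initially $(\frac1{n+1},0,0,0)$. Closed records keep their last values. For any record write $e=\|\xi\|^2+d$. Repeat the following.

1. Run Algorithm 3.3 with $z$ and $\delta$. If it returns a move, replace $z$ by $z'$, increase $\kappa$ by $1$, and go to Step 3.
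2. *Main step.* Run Algorithm 3.1 at $z$ with the weights and shifts of the open records. Put $\tau=\delta/\max\{\delta,\|v-z\|\}$ and $\hat v_i=v+\xi_i$. Update
$$z\leftarrow z-\tau K\bar f,\qquad \xi_i\leftarrow\xi_i-\tau f_i,$$
$$d_i\leftarrow d_i+\tau\varrho_i(\hat v_i)^2,\qquad q_i\leftarrow q_i+\tau\langle f_i,\hat v_i-w\rangle.$$
If $\tau<1$, increase $\kappa$ by $1$.
3. Compute $W=\|z-w\|^2+\kappa\delta^2/2+K\sum\omega e$, summing over all records, open and closed. If $W\ge R^2$, stop with the *new center* $w'=(w+z)/2$. Otherwise, if some record has $q<-R\|\xi\|$, stop with the new center $w'=w+R\xi/\|\xi\|$.
4. Close every open record with $e>2R^2/K$ or $q>14R^2/\sqrt K$. For its index, open the record $(2\omega,0,0,0)$.
5. Let $v_t,\tau_t$ denote the values of $v,\tau$ in the main steps so far. If $\sum_t\tau_t\ge m$, stop with the *answer* $\bar v=\sum_t\tau_tv_t/\sum_t\tau_t$.

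**Lemma 3.6.** *Algorithm 3.5 is well defined and stops within $3m$ iterations. A new center satisfies*

$$\|w'-u\|^2\le\|w-u\|^2-R^2/4\qquad(u\in\Gamma). \tag{3.3}$$

*An answer satisfies $\max_i\varrho_i(\bar v)\le7L\delta/m$.*

*Proof.* Each iteration increases $\kappa$ or has $\tau=1$. The algorithm stops at the latest when $\kappa=2m$, or after $m$ steps with $\tau=1$. This bounds the number of iterations.

First, we show by induction that the closed records have total weight at most $1$. The open weight equals $1$ plus the closed weight, so this also gives $\Omega\le2$, as Algorithm 3.1 requires.

Consider the records that exist on entering Step 4. By the induction hypothesis their total weight is at most $3$. By Step 3, $\sum\omega e<R^2/K$, every record has $q\ge-R\|\xi\|$, and every main step so far began at a point $z_t$ with $\|z_t-w\|<R$. By (3.2),

$$\tau_t\langle\bar f_t,v_t-w\rangle\le\tau_t\|\bar f_t\|R\le\frac{3\delta R}{2K}.$$

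Summing the identity $2\tau\langle f,\xi\rangle=\|\xi\|^2-\|\xi-\tau f\|^2+\tau^2\|f\|^2$ over the life of a record gives $\sum\tau\langle f,\xi\rangle\le d/2$. Since $m\le K$, we obtain

$$\sum\omega q\le\frac{9m\delta R}{2K}+\frac{R^2}{2K}\le\frac{5R^2}{\sqrt K}.$$

The negative parts satisfy $\sum\omega q^-\le R\sum\omega\|\xi\|\le\sqrt3R^2/\sqrt K$. Hence $\sum\omega q^+\le7R^2/\sqrt K$. Each of the two thresholds in Step 4 is therefore exceeded by records of total weight at most $1/2$. Every closed record exceeds one of them, which completes the induction. In particular all weights are at most $2$, so each index has at most $L$ records.

Next, we prove (3.3). Fix $u\in\Gamma$. By (2.2), a main step increases the quantity $e$ of an open record by at most

$$2\tau\big(\varrho_i(\hat v_i)^2-\langle f_i,\xi_i\rangle\big)\le2\tau\langle f_i,v-u\rangle .$$

If $\tau<1$, then $\tau\|v-z\|^2\ge\delta^2$. Together with (3.1) and Lemma 3.4, this shows that $\|z-u\|^2+\kappa\delta^2/2+K\sum\omega e$ never increases. Thus

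$$\|z-u\|^2\le\|w-u\|^2-\big(W-\|z-w\|^2\big).$$

The parallelogram law now gives $\|(w+z)/2-u\|^2\le\|w-u\|^2-W/4$, which covers the first exit in Step 3. For the second, every record satisfies

$$q+\langle\xi,u-w\rangle=\sum\tau\langle f,\hat v-u\rangle\ge0.$$

So $q<-R\|\xi\|$ forces $\xi\neq0$ and $\langle\xi,u-w\rangle>R\|\xi\|$. Then $\|w'-u\|^2\le\|w-u\|^2-R^2$.

Finally, suppose that an answer is returned, and fix $i$. Call a main step *bad* if the record of $i$ is closed directly after it, and *good* otherwise. At most $L$ steps are bad. For a good step $t$, let $\tilde v_t$ be the point $\hat v_i$ of that step. For a bad step, let $\tilde v_t$ be the witness of $i$ found at $z_t$ in Step 1. Put $\tilde v=\sum\tau_t\tilde v_t/\sum\tau_t$.

Every shift used has norm at most $R\sqrt{2/K}$, and $\tau_t\|v_t-z_t\|\le\delta$. Hence $\tau_t\|\tilde v_t-v_t\|\le2\delta$ at bad steps, and $\tau_t\|\tilde v_t-w\|\le\frac52\tau_tR+\delta$ at all steps. It follows that

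$$\|\tilde v-\bar v\|\le R\sqrt{2/K}+\frac{2L\delta}m,\qquad\|\tilde v-w\|\le\tfrac52R+3\delta\le6R. \tag{3.4}$$

For each record of $i$, take its values $\xi,d,q$ after its last good step, or zero if it has none. These values respect both thresholds. So the good steps of the record contribute $d\le2R^2/K$ to $\sum\tau_t\varrho_i(\tilde v_t)^2$, and they contribute

$$q+\langle\xi,\tilde v-w\rangle\le(14+6\sqrt2)R^2/\sqrt K$$

to $\sum\tau_t\langle F_i\tilde v_t,\tilde v_t-\tilde v\rangle$. A bad step contributes at most $\delta^2/K$ and $8R\delta/\sqrt K$ to these two sums. The sums are therefore at most $3LR^2/K$ and $31LR^2/\sqrt K$.

Lemma 2.3, (3.4) and $K\ge m^4$ now give

$$\varrho_i(\bar v)\le\delta\Big(\sqrt{\frac{2m}K}+\frac{2L}m+\sqrt{\frac{3L}K}+\frac{\sqrt{31L}}{K^{1/4}}\Big)\le\frac{7L\delta}m.\qquad\square$$

**Theorem 3.7.** *Let the $U_i$ and $T_j$ be $\beta$-strictly pseudocontractive, let $\operatorname{dist}(w_0,\Gamma)\le D$, and let $\eta>0$. For $j=0,1,\dots$, run Algorithm 3.5 with center $w_j$ and*

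$$m_j=\min\{2^j,\lfloor K^{1/4}\rfloor\},\qquad\delta_j=\frac{\eta m_j}{7L},$$

*taking each new center as $w_{j+1}$. Almost surely an answer $\bar v$ is returned, and it satisfies $\mathcal R(\bar v)\le2\eta/(1-\beta)$. With $\Theta=LD/\eta$, the expected total number of cycles is at most*

$$CL\log(2K)\Big(1+\Theta^{2/3}+\frac{\Theta^2}{\sqrt K}\Big). \tag{3.5}$$

*Proof.* The accuracy follows from Lemma 3.6 and (2.1). By (3.3), the runs that end with a new center satisfy $\sum m_j^3\le196\Theta^2$. Among these, the values $m_j<\lfloor K^{1/4}\rfloor$ form a geometric progression with sum at most $C\Theta^{2/3}$. The remaining values have sum at most $C\Theta^2/\sqrt K$. In the final run, $m_j=1$ or $m_j\le2m_{j-1}$. Run $j$ calls Algorithm 3.1 at most $3Lm_j$ times, so Lemma 3.2 gives (3.5). □

**Corollary 3.8.** *For $N\ge n$ and $1\le P\le N$,*

$$\mathcal E_{\rm spc}(N,P)\le\frac{CD\log^4(2N)}{1-\beta}\Big(\frac1{S^{3/2}}+\frac1{(SP)^{1/4}}\Big),\qquad\mathcal E_{\rm dc}(N,P)\le\frac{CD}{(1-\beta)\sqrt S}.$$

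*Proof.* Take $K=\lceil P/S\rceil\le2P/S$ and $\Lambda=L\log(2K)$. Any run of at most $S/241$ cycles fits both budgets. If $S$ exceeds a large constant multiple of $\Lambda$, choose $\eta$ so that

$$\Theta=c\min\big\{(S/\Lambda)^{3/2},\ (S\sqrt K/\Lambda)^{1/2}\big\}.$$

For small $c$, (3.5) is at most $S/723$. So the algorithm finishes within budget with probability at least $2/3$, and otherwise we interrupt it. Since $S^2K\ge SP$ and $L\Lambda^{3/2}\le C\log^4(2N)$, the first bound follows. For smaller $S$, the point $w_0$ already meets that bound, because $\varrho_i(w_0)\le D$.

For demicontractive operators, make $\lfloor S\rfloor$ parallel sweeps. After each, replace $w$ by $w-F_iw$ for an index $i$ maximizing $\varrho_i(w)$. By (2.2), this decreases $\|w-u\|^2$ by at least $\max_i\varrho_i(w)^2$. Hence the best point examined has $\max_i\varrho_i\le D/\sqrt{\lfloor S\rfloor}$. □

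**Remark 3.9.** The algorithm of Theorem 3.7 does not use $D$. With $F_0=I-\Pi_{\ker G}$ it uses no operator norm, but it needs a linear projection. One may instead take $F_0=G^*G/\lambda$ for any $\lambda\ge\|G\|^2$. Then (2.2) and (2.3) still hold, all steps are explicit, and the coupling error is at most $\sqrt\lambda\,\eta$.

## 4. LOWER BOUNDS FOR THE MSECFP

**Theorem 4.1.** *For all $p,r\ge1$, $N\ge n$ and $1\le P\le N$,*

$$\mathcal E_{\rm spc}(N,P)\ge\frac{cD}{\log^3(2S)}\Big(\frac1{S^{3/2}}+\frac1{(SP)^{1/4}}\Big),\qquad\mathcal E_{\rm dc}(N,P)\ge\frac{cD}{\sqrt S\log(2S)}.$$

*The hard instances have $A=B=I$ and a finite dimension depending on $n,N,P$. Their operators are nonexpansive in the first case and quasi-nonexpansive in the second.*

By symmetry assume $p\ge n/2$. Let $J$ be the least power of two with $J\ge170\ell^2S$, where $\ell=1+\log_2J$. Then

$$J\le340\ell^2S,\qquad\ell\le C\log(2S). \tag{4.1}$$

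Independently *mark* each pair $(k,i)$, $1\le k\le J$, $1\le i\le p$, as *special* with probability $\theta=\min\{1,4\ell/p\}$, and as *ordinary* otherwise. With probability at least $1-Je^{-4\ell}\ge0.95$, every $k$ belongs to a special pair.

Each construction below specifies a finite index set $\mathcal I$, a base point $o\in\mathbb R^{\mathcal I}$, and numbers $0<\zeta\le\varepsilon/2$. It also specifies quasi-nonexpansive maps $\Phi_0,\dots,\Phi_p$ on $\mathbb R^{\mathcal I}$, depending on the marks, with a common fixed point $X^*$. The map $\Phi_0$ is always nonexpansive. We call the marks *admissible* if every $k$ belongs to a special pair and $\|X^*-o\|\le D/2$.

Each construction also has an *exposure rule*. It maintains a counter $Z\in\{0,\dots,J\}$, initially $0$, a growing set $\mathcal V$ of *exposed* coordinates, and a growing set of *disclosed* marks. It updates them in each round, using only the indices called and the marks it discloses. All marks with $k\le Z$ are disclosed. A subscript $t$ denotes the state after round $t$. We say that $X$ is *quiet outside* $\mathcal V$ if $|X_j-o_j|\le\zeta$ for all $j\notin\mathcal V$.

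**Lemma 4.2.** *Suppose that the marks are admissible with probability at least $0.85$, and that the following hold.*

*(a) If $\Phi_i$ is called in round $t$ and $X$ is quiet outside $\mathcal V_{t-1}$, then $\Phi_iX-X$ vanishes outside $\mathcal V_t$. This vector is unchanged when the coordinates outside $\mathcal V_t$ are reset to those of $o$ and the undisclosed pairs are made ordinary.*

*(b) $\mathbb EZ_P\le17\ell^2S$ whenever at most $N$ calls are chosen using only disclosed marks and independent randomness.*

*(c) If the marks are admissible, $Z_P<J$, and $X$ is quiet outside $\mathcal V_P$, then $\max_i\|X-\Phi_iX\|>\varepsilon$.*

*Then every $(N,P)$-algorithm has $\mathcal R>\varepsilon/16$ with probability at least $0.7$ on some instance of the form (4.2) with $\operatorname{dist}(w_0,\Gamma)\le D$.*

*Proof.* Let $H_1=H_2=H_3=(\mathbb R^d)^{\mathcal I}$, $A=B=I$ and $w_0=0$. Independently for each $j$, choose a uniform unit vector $e_j$ in the $j$th factor. Define the isometry $QX=\sum_jX_je_j$. Write $x'$ for the projection of $x$ onto the ball of radius $D$ about $0$, and put $X(x)=o+Q^*x'$. Set

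$$V_ix=x'+Q\big(\Phi_iX(x)-X(x)\big),\qquad U_i=V_i\ \ (1\le i\le p),\qquad T_j=V_0. \tag{4.2}$$

Thus $V_i$ is the projection onto the ball, followed by a translated copy of $\Phi_i\oplus I$. It is nonexpansive if $\Phi_i$ is. For admissible marks, $x^*=Q(X^*-o)$ is fixed by every $V_i$, and $\|(x^*,x^*)\|\le D$.

First, we relate the two residuals for admissible marks. Since $\|x^*\|\le D/2$, convexity of the norm gives $\|x-x^*\|\ge\|x'-x^*\|+\frac13\|x-x'\|$. We also have $\|V_ix-x^*\|\le\|x'-x^*\|$. Hence

$$\|x-x'\|\le3\|x-V_ix\|,\qquad\|X(x)-\Phi_iX(x)\|\le4\|x-V_ix\|. \tag{4.3}$$

Moreover $\|x-V_0x\|\le\|y-V_0y\|+2\|x-y\|\le4\mathcal R(x,y)$. Therefore $\max_i\|X(x)-\Phi_iX(x)\|\le16\mathcal R(x,y)$.

Next, consider a simulated run, padded to $P$ rounds. In it, each answer is computed after the resetting described in (a), and components of $\Phi_iX-X$ outside $\mathcal V_t$ are discarded. These answers use only disclosed marks and exposed vectors $e_j$. By (b) and Markov's inequality, $Z_P<J$ with probability at least $0.9$.

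Given the history of this run, each unexposed $e_j$ is still uniform. So for a requested or output point $x$, the event $|\langle x',e_j\rangle|>\zeta$ has probability at most $D^2/(d\zeta^2)$. Take $d\ge20(N+1)|\mathcal I|D^2/\zeta^2$. With probability at least $0.95$, each corresponding $X(x)$ is then quiet outside the set exposed when $x$ was chosen. In that event the simulated and true runs coincide, by (a).

By (c), with probability at least $0.7$ the marks are admissible and the output has $\mathcal R>\varepsilon/16$. Averaging over the marks and over $Q$ yields the required instance. □

The main construction needs two maps of the plane. Let $0<\phi\le\pi/4$, $\sigma=\tan\phi$ and $\psi=\pi/2-\phi$. Write a point as $(g,u)$, with polar angle $\vartheta$.

The map $\Psi_0$ fixes the half-plane $u\ge g\tan(\phi/2)$ and reflects the other half-plane onto it. The map $\Psi_1$ agrees with $\Psi_0$ outside the sector $0\le\vartheta\le\psi$. In that sector it preserves the radius and replaces $\vartheta$ by $\min\{\vartheta+\phi,\psi\}$.

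**Lemma 4.3.** *The maps $\Psi_0$ and $\Psi_1$ are nonexpansive and agree where $u\le0$. For $g>0$, $\Psi_0$ fixes $(g,\sigma g)$ and $\Psi_1$ fixes $(g,g/\sigma)$. If $g>0$, $\sigma u\ge2\varepsilon$, and the first coordinate $g'$ of $\Psi_1(g,u)$ satisfies $g'\ge g-\varepsilon$, then $\sigma u\ge g-4\varepsilon$.*

*Proof.* Both maps preserve radii and act on the circle of angles continuously, with slopes in $\{0,\pm1\}$. The cosine rule shows that they are nonexpansive. Their agreement and their fixed points follow from the definitions.

For the last claim put $s=\sigma u$. We may assume $s<g$, so that $0<\vartheta<\psi$. If $\vartheta+\phi\le\psi$, then $g'=g\cos\phi-s\cos\phi\le g-\sqrt2\varepsilon$, which is excluded. Thus $g'=\sqrt{g^2+u^2}\sin\phi<g$, and

$$\tfrac12g(g-s)\le\cos^2\phi\,(g^2-s^2)=g^2-g'^2\le2g\varepsilon.\qquad\square$$

*Proof of Theorem 4.1.* We apply Lemma 4.2 three times.

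**Step 1: demicontractive operators.** Take coordinates $b_1,\dots,b_J$ and $c_1,\dots,c_{P+1}$. Let $o=0$, $\Phi_0=I$ and $\varepsilon=D/(10\sqrt J)$. Let $X^*$ have $b_k=4\varepsilon$ and $c_l=2\zeta$, with $\zeta$ so small that $\|X^*\|\le D/2$.

Given $X$, let $k$ be the first index with $b_k\le2\varepsilon$, and let $l$ be the first index with $c_l\le\zeta$. For $i\ge1$, put $\Phi_iX=X^*$ if either index fails to exist. Otherwise $\Phi_i$ adds $2\varepsilon$ to $b_k$ if $(k,i)$ is special, and adds $\zeta$ to $c_l$ if it is ordinary.

These maps are quasi-nonexpansive, and $\|X-\Phi_iX\|\ge\min\{\zeta,\|X-X^*\|\}$. By (4.3), $\operatorname{Fix}V_i=\{x:\|x\|\le D,\ X(x)=X^*\}$ and $I-V_i$ is demiclosed at $0$. Both factors of $V_i$ do not increase distances to this set, so $V_i$ is quasi-nonexpansive.

In each round, disclose $(Z+1,i)$ for every called $i\ge1$, and increase $Z$ by $1$ if one of these pairs is special. After round $t$, expose $b_1,\dots,b_Z$ and $c_1,\dots,c_t$. Expose everything if $Z=J$.

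Then (a) holds, since a quiet request in round $t$ with $Z<J$ has $k\le Z+1$ and $l\le t$. Also $\mathbb EZ_P\le\min\{\theta N,P\}\le8\ell S$, which gives (b). In (c), both indices exist, so some operator has residual $2\varepsilon$. By (4.1), this proves the bound on $\mathcal E_{\rm dc}$.

**Step 2: the term $S^{-3/2}$.** This is a fixed-point version of the chain in [12]. Take coordinates $a_k,b_k$ for $1\le k\le J$. Let $o=0$ and $\varepsilon=D/(24J^{3/2})$, and define the constant $b_0=8J\varepsilon$.

Let $\Phi_0$ be the projection onto $\{a_k\ge b_{k-1}-2\varepsilon\text{ for all }k\}$. For $i\ge1$, let $\Phi_i$ be the projection onto

$$\{b_k\ge a_k-\varepsilon\text{ for all }k\text{ with }(k,i)\text{ special}\}.$$

The point with all coordinates equal to $b_0$ is a common fixed point of norm at most $D/2$.

Update $Z$ as in Step 1, so that (b) holds. Expose $a_{Z+1}$ and all $a_k,b_k$ with $k\le Z$. Each projection acts on disjoint pairs of coordinates, and quiet pairs satisfy their constraints. This gives (a).

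If the marks are admissible and all residuals are at most $\varepsilon$, then $a_k\ge b_{k-1}-4\varepsilon$ and $b_k\ge a_k-3\varepsilon$. Hence $b_J\ge J\varepsilon>\zeta$, which gives (c). Thus $\mathcal E_{\rm spc}\ge cD\ell^{-3}S^{-3/2}$.

**Step 3: the term $(SP)^{-1/4}$.** In Step 2 an error of order $\varepsilon$ accumulates at each of $J$ links. We now arrange that errors accumulate only along a tree of depth $\ell$. To skip ahead, an algorithm will have to traverse either many short chains, which costs evaluations, or one long chain, which costs rounds.

*Parameters.* Put

$$K=\lceil P/S\rceil,\qquad\sigma=\tan\phi=K^{-1/4},\qquad\mu=\frac D{20\ell\sqrt JK^{1/4}},\qquad\varepsilon=\frac\mu{20\ell}.$$

For $1\le k\le J$, let $h_k$ be the largest power of two dividing $k$, and put $k^-=k-h_k$. The intervals $[k^-,k)$ of any one length are disjoint. So each integer lies in at most $\ell$ of these intervals, and $\sum_kh_k\le J\ell$.

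Block $k$ contains three coordinates $g_k,a_k,b_k$, a *common chain* of $Kh_k$ coordinates, and, for each $1\le i\le p$, a *private chain* of $h_k$ coordinates. At the base point, $g_k=-\varepsilon$ and $a_k=b_k=0$, while entry $l$ of a chain of length $h$ equals $-2\zeta(h+1-l)$. Put $\zeta_1=(2KJ+1)\zeta$. Choose $\zeta\le\varepsilon/2$ so small that

$$\sqrt2\,\zeta_1\le(\varepsilon-\zeta)\tan(\phi/2),\qquad\|o\|\le2\varepsilon\sqrt J. \tag{4.4}$$

Quiet entries of a chain lie in $[-\zeta_1,0)$ and are in nondecreasing order.

*Operators.* With the constant $b_0=\mu$, let $\Phi_0$ be the projection onto

$$\{a_k\ge b_{k-1}-2\varepsilon,\ \ g_k\ge b_{k^-}-2\varepsilon\ \text{ for all }k\}. \tag{4.5}$$

A *pass* over a chain $(s_1,\dots,s_h)$ first replaces each $s_l$ by $\max\{s_l,-\zeta_1\}$. It then sorts the pairs $(s_l,s_{l+1})$ into nondecreasing order, successively for $l=h-1,\dots,1$. This brings the least entry to the front.

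For $i\ge1$, the map $\Phi_i$ acts on each block $k$ as follows.

1. Make a pass over the common chain and over the $i$th private chain. Let $u$ be the sum of their front entries divided by $\sqrt2$. The next operations change $u$ while holding the difference of these two entries fixed.
2. If $(k,i)$ is special, project $(a_k,u,b_k)$ onto $\{a_k-\varepsilon\le\sigma u\le b_k+\varepsilon\}$.
3. Apply $\Psi_1$ to $(g_k,u)$ if $(k,i)$ is special, and apply $\Psi_0$ otherwise.

Each operation is nonexpansive, so $\Phi_i$ is nonexpansive.

*The solution.* Let $X^*$ have $g_k=a_k=b_k=\mu$, and let all common entries equal $\sqrt2\mu\sigma$. Let private entries equal $0$ for ordinary pairs and $\sqrt2\mu(\sigma^{-1}-\sigma)$ for special pairs. Then $u=\sigma\mu$ or $u=\mu/\sigma$, respectively. By Lemma 4.3, $X^*$ is a common fixed point.

The sum of $h_k$ over all special pairs has mean at most $4J\ell^2$. With probability at least $0.9$ it is at most $40J\ell^2$, and then

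$$\|X^*\|^2\le\mu^2\big(3J+2\sigma^2KJ\ell+80\sigma^{-2}J\ell^2\big)\le85\mu^2J\ell^2\sqrt K .$$

With (4.4), this gives $\|X^*-o\|\le D/2$. So the marks are admissible with probability at least $0.85$.

*The exposure rule.* Call block $k$ *active* if $k^-\le Z<k$. At most $\ell$ blocks are active. We always expose the blocks $k\le Z$, the coordinate $a_{Z+1}$, and $g_k$ for every active $k$. In a round, do the following for every block $k$ that is active at its start.

1. Expose the next entry of the common chain. For every called $i\ge1$, expose the next entry, if any, of the $i$th private chain.
2. For every called $i\ge1$, disclose $(k,i)$ if $k=Z+1$ or if its private chain has just become fully exposed.
3. Declare $k$ *broken* if one of these pairs is special, or if the common chain is now fully exposed.

Then raise $Z$ to the largest broken index, if there is one.

*Verification of (a).* Let $Z$ and $Z'$ be the counters before and after the round. The constraints (4.5) split into disjoint groups, one for each $b_j$. For $j\le Z$ the whole group is exposed. For $j>Z$ it is quiet and satisfies its constraints. This settles $\Phi_0$.

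For $i\ge1$, blocks $k\le Z'$ are exposed and their marks are disclosed, so let $k>Z'$. If $k$ was not active, the whole block is quiet. The passes do nothing, and $-\sqrt2\zeta_1\le u<0$. By (4.4), operations 2 and 3 also do nothing, whatever the mark.

If $k$ was active, a pass changes nothing beyond the first previously unexposed entry, because the quiet tail is already sorted. Its effect therefore involves only entries exposed after the round. If $(k,i)$ is disclosed, it is ordinary, and operation 3 involves only $g_k$ and the two exposed front entries. If $(k,i)$ is undisclosed, then $k\ne Z+1$, so $a_k$ and $b_k$ are quiet. Both chains also have a quiet entry, so $-\sqrt2\zeta_1\le u<0$ after the passes. Operation 2 then does nothing, and $\Psi_1(g_k,u)=\Psi_0(g_k,u)$. The mark has no effect, which proves (a).

*Verification of (b).* Breaking an active block $k$ raises $Z$ by at most $h_k$, and each newly disclosed pair is special with conditional probability $\theta$. There are three contributions to $Z_P$.

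- Pairs $(Z+1,i)$ contribute at most $\theta N$ in expectation.
- At most $\ell N$ private entries are exposed one at a time. So completed private chains contribute at most $\theta\ell N$ in expectation.
- At most $\ell P$ common entries are exposed one at a time. So completed common chains contribute at most $\ell P/K\le\ell S$.

Hence $\mathbb EZ_P\le16\ell^2N/n+\ell S$, which proves (b) when $S=N/n$. Moreover, a broken block $k\neq Z+1$ has been active for at least $h_k$ rounds. So $Z_P\le P+\ell P$ always, which proves (b) when $S=P$.

*Verification of (c).* Suppose that the marks are admissible and $\max_i\|X-\Phi_iX\|\le\varepsilon$. Let $\nu(k)\le\ell$ be the number of ones in the binary expansion of $k$. We show by induction that

$$b_k\ge\mu-10\varepsilon\nu(k)\ge10\varepsilon. \tag{4.6}$$

This holds for $k=0$. For $k\ge1$, the residual of $\Phi_0$ gives

$$a_k\ge b_{k-1}-4\varepsilon\ge6\varepsilon,\qquad g_k\ge b_{k^-}-4\varepsilon>0.$$

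Choose a special pair $(k,i)$, and let $u$ be the value after operation 2. The map $\Phi_i$ changes each of $a_k,b_k,g_k$ by at most $\varepsilon$. Hence $\sigma u\ge a_k-2\varepsilon\ge4\varepsilon$ and $b_k\ge\sigma u-2\varepsilon$. Lemma 4.3 gives $\sigma u\ge g_k-4\varepsilon$. Thus $b_k\ge b_{k^-}-10\varepsilon$, and (4.6) follows from $\nu(k^-)=\nu(k)-1$.

In particular $b_J>\zeta$. Since $b_J$ is unexposed when $Z_P<J$, this proves (c).

Lemma 4.2 and (4.1) now give $\mathcal E_{\rm spc}\ge\varepsilon/16\ge cD\ell^{-3}(SP)^{-1/4}$. Together with Step 2, this proves the theorem. □

## 5. COMPARISON OF PARALLEL, SEQUENTIAL AND MIXED ALGORITHMS

For fixed $\beta$, Corollary 3.8 and Theorem 4.1 match up to logarithmic factors. In the strictly pseudocontractive case, accuracy $\varepsilon$ corresponds to $S\gtrsim(D/\varepsilon)^{2/3}$ and $SP\gtrsim(D/\varepsilon)^4$. Substituting $S=\min\{N/n,P\}$ gives (1.2). We can also find the optimal running time on a given number of processors.

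**Corollary 5.1.** *Fix $\beta$, and let $1\le b\le n$ and $0<\varepsilon\le cD$. Consider randomized algorithms that make at most $b$ evaluations per round. Up to factors polylogarithmic in $nD/\varepsilon$, the least worst-case number of rounds needed to reach $\mathcal R\le\varepsilon$ with probability $2/3$ is given by Table 1.*

TABLE 1. Optimal numbers of rounds.

| Processors | Strictly pseudocontractive | Demicontractive |
|---|---|---|
| $1$ | $n(D/\varepsilon)^{2/3}+\sqrt n\,(D/\varepsilon)^2$ | $n(D/\varepsilon)^2$ |
| $b$ | $\frac nb(D/\varepsilon)^{2/3}+\sqrt{\frac nb}\,(D/\varepsilon)^2$ | $\frac nb(D/\varepsilon)^2$ |
| $n$ | $(D/\varepsilon)^2$ | $(D/\varepsilon)^2$ |

*Proof.* Such an algorithm with $t$ rounds is a $(bt,t)$-algorithm. If $bt<n$, it is also an $(n,n)$-algorithm, which Theorem 4.1 excludes for small $c$. Otherwise Theorem 4.1 applies with $S=bt/n$ and gives the lower bounds.

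For the upper bounds, take $K=\lceil n/b\rceil$. A sweep then takes $K$ rounds, and a cycle takes $O(K)$ rounds. Apply Theorem 3.7 with Markov's inequality, or the demicontractive method from the proof of Corollary 3.8. □

**Remark 5.2.** These results settle the comparison suggested by [7] in the worst-case sense. For demicontractive operators, no mixture improves on the best parallel method by more than logarithmic factors. For strictly pseudocontractive operators, mixing saves a polynomial factor in evaluations, and (1.2) gives the unavoidable price in rounds. We have not determined the exact logarithmic factors, the trade-off for deterministic algorithms, or the trade-off in a fixed dimension.
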